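\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\F}{\mathbf{F}_q}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\row}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\title{A Counting Proof of the Capacity Theorem for Secure Multiplex Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure multiplex network coding, independent uniform messages hide one another from a linear eavesdropper, so that no rate is spent on random bits. Matsumoto and Hayashi determined its capacity region by means of a strengthened privacy amplification theorem. We prove their capacity theorem by counting the vectors common to two row spaces. The proof covers every finite field and every distribution of the eavesdropping matrix, which is assumed independent of the transmission. It also gives zero decoding error, exponentially small leakage below the secrecy threshold, and the optimal leakage rate above it.
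\end{abstract}

\section{Introduction}\label{sec1}
Network coding \cite{acly} lets intermediate nodes combine the symbols that they forward. Secure network coding \cite{caiyeung} asks in addition that an eavesdropper Eve, who taps $\mu$ links, learn nothing about the message of the sender Alice. If the network carries $n$ symbols per time slot, this reduces the rate to $n-\mu$. When Alice has several independent messages, however, each can be masked by the others. This idea is due to Kobayashi, Yamamoto and Ogawa \cite{kyo} for wiretap channels, and to Bhattad and Narayanan \cite{bhattad} for networks.

Matsumoto and Hayashi \cite{mh11} proved that $T$ independent uniform messages can be sent at any rates $R_1$, \ldots, $R_T$ of sum at most $n$, in such a way that every collection $\cI$ of messages leaks at rate only $\max\{0,\sum_{i\in\cI}R_i-(n-\mu)\}$, and that this is best possible. Eve's observation is given by a random matrix with an arbitrary distribution, independent of the transmission. Thus the tapped links may change within a coding block. Their proof, and the later one in \cite{mh17}, first establishes a privacy amplification theorem of R\'enyi type and then applies it to a two-universal family built from invertible matrices.

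There are also algebraic approaches, under other hypotheses. Harada and Yamamoto \cite{harada} design the code for a given network, and Cai \cite{cai09} uses random network coding over a large field. The constructions from rank-metric codes by Silva and Kschischang \cite{silva09,silva11} and by Kurihara et~al.\ \cite{kmu} require the tapped links to stay fixed during a block; see \cite{shioji} for what can happen otherwise. Mart\'inez-Pe\~nas and Kschischang \cite{multishot} allow the links to change, but treat a single secret over a field that grows with the number of network uses. These results do not give the theorem of \cite{mh11}, and the only earlier proofs of it that we know go through privacy amplification.

We shall give a direct proof for the scheme of \cite{mh11}. The leakage is the logarithm of the number of linear combinations of the secret symbols that Eve can compute. Under a random invertible precoder each nonzero combination becomes a uniform nonzero vector, so the mean of that number can be written down at once. The argument differs from that of \cite{mh11} as follows:
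\begin{itemize}
\item The privacy amplification theorem, its auxiliary lemma, the hash family and the optimization over a R\'enyi parameter are replaced by one use of linearity of expectation.
\item A single averaging step selects the precoder, and a single bound covers the rates below and above $n-\mu$.
\item The converse takes two inequalities, with no normal form for Eve's matrix and no argument by contradiction.
\end{itemize}
Like \cite{mh11}, we assume independent uniform messages. We do not treat the dependent or non-uniform messages of \cite{mh17}.

The ingredients are standard. The description of secrecy by row spaces comes from coset coding \cite{ozarow,rouayheb}, and formulas for the leakage as a dimension are found in \cite{kmu} and \cite[Proposition 4]{mpm}. Appendix B of \cite{mh11} already observes that the leakage is an integer number of symbols, and uses this to round down the bound obtained by privacy amplification. The count is the familiar one behind the Gilbert--Varshamov bound for random linear codes, and Feldman et~al.\ \cite{feldman} used random linear codes to protect a single message in a network. Our contribution is to show that these ingredients suffice for the whole theorem.

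Section \ref{sec2} fixes the model. Section \ref{sec3} gives the count, applies it to the scheme, and proves the capacity theorem. Section \ref{sec4} is the conclusion. The two appendices are supplements on which the proof does not depend.

\section{Preliminary}\label{sec2}
\subsection{Model of network coding}
We use the single source multicast model of \cite{mh11}. Fix a finite field $\F$ and integers $n\geq1$ and $0\leq\mu\leq n$. In a block of $m$ time slots Alice sends a column vector $X\in\F^{mn}$, which every legitimate receiver recovers. The network is linear, so Eve obtains $BX$ for some $\mu m\times mn$ matrix $B$. This matrix may be random, but it is independent of the messages and of all randomness used in coding. Eve knows $B$ and the code.

All logarithms, entropies and mutual informations are to the base $q$, so that rates and leakage have the same unit.\footnote{Natural logarithms are used in \cite{mh11}. The resulting factor $\ln q$ appears in the estimates there, but is left out of the definition of achievability. Working to the base $q$ restores it.} We write $x^+=\max\{0,x\}$. The letter $\cI$ always denotes a nonempty subset of $\{1,\ldots,T\}$, and we put $S_\cI=(S_i:i\in\cI)$, $k_\cI=\sum_{i\in\cI}k_i$ and $R_\cI=\sum_{i\in\cI}R_i$.

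\subsection{Mutual information of linear functions}
Let $\row{a}$ denote the row space of a matrix $a$. If $X$ is uniform on $\F^N$ and $a$ has $N$ columns, then $aX$ is uniform on the image of $a$, so $H(aX)=\dim\row{a}$. Applying this to $a$, to $b$, and to the two matrices stacked, we get
\begin{align}
I(aX;bX)&=\dim\row{a}+\dim\row{b}-\dim(\row{a}+\row{b})\nonumber\\
&=\dim(\row{a}\cap\row{b})=\log|\row{a}\cap\row{b}|.\label{eq:dim}
\end{align}

\section{Secure multiplex network coding by counting}\label{sec3}
\subsection{Counting lemma}
\begin{lemma}\label{lem:count}
Let $A$ consist of $k$ prescribed rows of a uniformly random invertible $N\times N$ matrix $L$ over $\F$. For every fixed matrix $b$ with $N$ columns and rank at most $r$,
\[
\E\,|\row{A}\cap\row{b}|\leq 1+q^{k+r-N}.
\]
\end{lemma}

\noindent\emph{Proof.}
The nonzero vectors of $\row{A}$ are the $q^k-1$ vectors $uL$, where $u\neq0$ is supported on the prescribed positions. Each $uL$ is uniform on the nonzero row vectors, because the invertible matrices act transitively on them. Hence it lies in $\row{b}$ with probability
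\[
\frac{|\row{b}|-1}{q^N-1}\leq\frac{|\row{b}|}{q^N}\leq q^{r-N}.
\]
Sum over $u$ and add $1$ for the zero vector.\qed

\subsection{Description of the scheme}\label{sec:scheme}
Let $S_1$, \ldots, $S_T$ be independent, with $S_i$ uniform on $\F^{k_i}$ and $k_1+\cdots+k_T\leq mn$. Alice concatenates them and fills any remaining positions with independent uniform symbols. The result $S$ is uniform on $\F^{mn}$. As in \cite{mh11}, she sends $X=\ell^{-1}S$ for a public invertible matrix $\ell$, and the receivers compute $S=\ell X$ without error. Put
\[
\Delta_\cI=k_\cI-m(n-\mu).
\]

\begin{proposition}\label{prop:main}
For every distribution of $B$ there is an invertible $\ell$ such that, for all $\cI$,
\[
I(S_\cI;BX|B)\leq\log(1+2^Tq^{\Delta_\cI}).
\]
\end{proposition}

\noindent\emph{Proof.}
For fixed $\ell$ the vector $X$ is uniform, and $S_\cI=\ell_\cI X$, where $\ell_\cI$ consists of the $k_\cI$ corresponding rows of $\ell$. By Eq.\ (\ref{eq:dim}) the leakage to a fixed matrix $b$ is
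\begin{equation}
J_\cI(\ell,b):=I(S_\cI;bX)=\log|\row{\ell_\cI}\cap\row{b}|.\label{eq:J}
\end{equation}
Consider the sum of nonnegative terms
\[
\Phi(\ell,b)=\sum_\cI q^{-\Delta_\cI}\bigl(q^{J_\cI(\ell,b)}-1\bigr).
\]
By Lemma \ref{lem:count} with $N=mn$ and $r=\mu m$, each term has mean at most $1$ over a uniform invertible $\ell$. Thus
\begin{equation}
\E_\ell\,\Phi(\ell,b)\leq 2^T-1\quad\text{for every }b.\label{eq:mean}
\end{equation}
Averaging over $B$, we find an $\ell$ with $\E_B\Phi(\ell,B)\leq2^T$. For this $\ell$ and every $\cI$, the concavity of the logarithm gives
\begin{align*}
I(S_\cI;BX|B)&=\E_BJ_\cI(\ell,B)\\
&\leq\log\E_B\,q^{J_\cI(\ell,B)}\leq\log(1+2^Tq^{\Delta_\cI}).
\end{align*}
This proves the proposition.\qed

The capacity theorem needs nothing more about the scheme. The next remark and Section \ref{sec:trad} show that the other security guarantees of \cite{mh11} follow from the same estimate (\ref{eq:mean}).

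\begin{remark}
Most matrices $\ell$ are good. Let $C_1,C_2\geq1$. By Eq.\ (\ref{eq:mean}) and the Markov inequality, a uniform $\ell$ satisfies $\E_B\Phi(\ell,B)\leq C_1$ with probability at least $1-(2^T-1)/C_1$. For each such $\ell$, a realization $b$ of $B$ satisfies $\Phi(\ell,b)\leq C_1C_2$ with probability at least $1-1/C_2$. In that case
\[
J_\cI(\ell,b)\leq\log(1+C_1C_2q^{\Delta_\cI})\quad\text{for all }\cI.
\]
Since $\ln(1+x)\leq x^\rho/\rho$ for $x\geq0$ and $0<\rho\leq1$, the leakage in nats is at most $C_1C_2q^{\rho\Delta_\cI}/\rho$. If $\Delta_\cI\geq0$, it is also at most $1+\ln(C_1C_2)+\Delta_\cI\ln q$. These imply the two bounds of \cite[Section III-B]{mh11} on the leakage for given $\ell$ and $b$.
\end{remark}

\subsection{Security analysis under the traditional eavesdropping model}\label{sec:trad}
In the traditional model Eve chooses her links after seeing the code, and both the links and the coding coefficients stay fixed during a block. Her matrix then belongs to a set $\mathcal{B}$ whose size is at most a constant $C_E$ independent of $m$. For a given network code, $C_E$ is the number of sets of $\mu$ links. To cover all delay-free network codes at once, let $\mathcal{B}$ consist of the $C_E=q^{\mu n}$ block diagonal matrices with one repeated $\mu\times n$ block.

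Let $0<\epsilon<1$. Sum Eq.\ (\ref{eq:mean}) over $b\in\mathcal{B}$ and apply the Markov inequality. With probability at least $1-\epsilon$, a uniform $\ell$ satisfies
\[
J_\cI(\ell,b)\leq\log(1+2^TC_Eq^{\Delta_\cI}/\epsilon)
\]
for all $\cI$ and all $b\in\mathcal{B}$. The left side is a dimension, so it is exactly zero once $2^TC_Eq^{\Delta_\cI}<\epsilon$. This happens for all large $m$ if $k_\cI\leq m(n-\mu-\delta)$ with a fixed $\delta>0$.

\subsection{Capacity consideration}
We recall the definition from \cite{mh11}.

\begin{definition}\label{def:cap}
For each $m$, let $B_m$ be a random $\mu m\times mn$ matrix of rank $\mu m$, independent of all other random variables. A code of length $m$ has independent uniform messages $S_{i,m}\in\F^{k_{i,m}}$ for $1\leq i\leq T$, an encoder mapping them to $X_m\in\F^{mn}$, and a decoder estimating them from $X_m$. Both maps may be stochastic and nonlinear. Let $\epsilon_m$ be the probability that some message is decoded wrongly. A tuple $(R_1,\ldots,R_T)$ of nonnegative rates is \emph{achievable} if some sequence of codes satisfies
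\begin{gather}
\lim_{m\to\infty}\epsilon_m=0,\qquad\liminf_{m\to\infty}\frac{k_{i,m}}{m}\geq R_i,\label{eq:rel}\\
\limsup_{m\to\infty}\frac{I(S_{\cI,m};B_mX_m|B_m)}{m}\leq(R_\cI-n+\mu)^+\label{eq:sec}
\end{gather}
for all $i$ and $\cI$. The \emph{capacity region} is the closure of the set of achievable tuples.
\end{definition}

\begin{theorem}[Matsumoto and Hayashi \cite{mh11}]\label{thm:cap}
For every sequence $B_m$ as in Definition \ref{def:cap}, the capacity region is given by
\begin{equation}
R_i\geq0\quad(1\leq i\leq T),\qquad\sum_{i=1}^TR_i\leq n.\label{eq:region}
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(a)] Every tuple in this region is achieved by the scheme of Section \ref{sec:scheme}, with $\epsilon_m=0$ and
\begin{equation}
I(S_{\cI,m};B_mX_m|B_m)\leq\log\bigl(1+2^Tq^{m(R_\cI-n+\mu)}\bigr)\label{eq:ach}
\end{equation}
for all $m$ and $\cI$. In particular, the leakage tends to zero exponentially if $R_\cI<n-\mu$.
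\item[(b)] Every sequence of codes satisfying Eq.\ (\ref{eq:rel}) has, for all $\cI$,
\[
\liminf_{m\to\infty}\frac{I(S_{\cI,m};B_mX_m|B_m)}{m}\geq(R_\cI-n+\mu)^+.
\]
\end{itemize}
\end{theorem}

\noindent\emph{Proof.}
Given a tuple satisfying Eq.\ (\ref{eq:region}), apply Proposition \ref{prop:main} with $k_i=\lfloor mR_i\rfloor$. Then $\Delta_\cI\leq m(R_\cI-n+\mu)$, which gives Eq.\ (\ref{eq:ach}). Its right side is at most $T+1+m(R_\cI-n+\mu)^+$, so Eq.\ (\ref{eq:sec}) holds. This proves (a).

Conversely, take any codes satisfying Eq.\ (\ref{eq:rel}), and drop the subscript $m$. Fano's inequality \cite[Theorem 2.10.1]{cover} says that $H(S_\cI|X)\leq1+\epsilon k_\cI$. Therefore
\begin{equation}
(1-\epsilon)k_\cI-1\leq I(S_\cI;X)\leq mn.\label{eq:fano}
\end{equation}
Taking $\cI=\{1,\ldots,T\}$, dividing by $m$ and letting $m\to\infty$ gives $\sum_iR_i\leq n$. This determines the region. Finally, if $b$ has rank $\mu m$, each value of $bX$ leaves $q^{m(n-\mu)}$ candidates for $X$, so
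\[
I(S_\cI;bX)\geq I(S_\cI;X)-H(X|bX)\geq I(S_\cI;X)-m(n-\mu).
\]
Average over $B$, use Eq.\ (\ref{eq:fano}), divide by $m$ and let $m\to\infty$. Since mutual information is nonnegative, (b) follows.\qed

\section{Conclusion}\label{sec4}
For independent uniform messages and a linear eavesdropper, the leakage of an invertible linear precoder is the logarithm of the size of an intersection of two row spaces. We have bounded the mean of that size directly. Together with Fano's inequality, this gives the capacity theorem of \cite{mh11}. The same bound gives the security guarantees of that paper for finite block lengths and for the traditional eavesdropping model.

\appendices
\section{One code for all eavesdropping matrices}\label{app:a}
In Theorem \ref{thm:cap}, as in \cite{mh11}, the choice of $\ell$ may depend on the distribution of $B_m$. No fixed $\ell$ can protect against every matrix, since the rows of $b$ could be taken from $\ell_\cI$. The dependence disappears if Alice draws $\ell$ from a list and transmits its index. This is Ahlswede's elimination technique \cite{ahlswede78}. For a single message, Cheraghchi et~al.\ \cite{cds} give efficient codes against all linear observations. We claim no efficiency for the following code.

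\begin{proposition}
Let the rates satisfy Eq.\ (\ref{eq:region}), and let $m\geq3$ and $s=\lceil\sqrt m\,\rceil$. Put $G_\cI=1+q^{m(R_\cI-n+\mu)+sn}$. There is a zero-error code for independent uniform messages of lengths $k_i=\lfloor(m-s)R_i\rfloor$, with a stochastic and possibly nonlinear encoder, such that
\[
I(S_\cI;bX)\leq\log G_\cI+(T+m^2n^2)q^{-sn}
\]
for every $\cI$ and every fixed $\mu m\times mn$ matrix $b$.
\end{proposition}

Thus one sequence of codes achieves the given rates for all sequences $B_m$, and its leakage tends to zero when $R_\cI<n-\mu$.

\noindent\emph{Proof.}
Let $N=(m-s)n$ and $M=q^{sn}$. Pad the messages to a uniform $S\in\F^N$, and take an invertible $N\times N$ matrix $\ell_w$ for each $w\in\F^{sn}$. Alice draws a uniform $W\in\F^{sn}$ independent of $S$ and sends $X=(W,\ell_W^{-1}S)$, which determines $S$. Let $c$ consist of the last $N$ columns of $b$. Given $W$, knowing $bX$ is the same as knowing $c\ell_W^{-1}S$. As $W$ is independent of $S$,
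\[
I(S_\cI;bX)\leq I(S_\cI;bX|W)=\frac1M\sum_wJ_\cI(\ell_w,c),
\]
where $J_\cI$ is defined by Eq.\ (\ref{eq:J}) with $N$ in place of $mn$.

Choose the $\ell_w$ independently and uniformly. Lemma \ref{lem:count} gives $\E\,q^{J_\cI(\ell_w,c)}\leq1+q^{k_\cI+\mu m-N}\leq G_\cI$. There are at most $q^{T+m^2n^2}$ pairs $(\cI,c)$, so by independence
\[
\E\sum_{\cI,c}\ \prod_w\frac{q^{J_\cI(\ell_w,c)}}{G_\cI}\leq q^{T+m^2n^2}.
\]
Fix a list for which the sum, and hence each of its terms, is at most the right side. Take logarithms and divide by $M$.\qed

\section{Note on the privacy amplification theorem}\label{app:b}
We have not used \cite[Theorem 2]{mh11}. Since it has other applications, we record a short form of its proof. The argument is that of \cite{mh11}, with Jensen's inequality in place of a computation of derivatives.

Let $X$ and $Z$ take finitely many values. Let $f$ be a random function into a finite set $\mathcal{S}$, independent of $(X,Z)$, with $\Pr[f(x)=f(x')]\leq1/|\mathcal{S}|$ whenever $x\neq x'$. For fixed $f$ put $p_f(x,z)=\Pr[f(X)=f(x)|Z=z]$. From $H(f(X))\leq\log|\mathcal{S}|$ and from the hypothesis on $f$, respectively,
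\begin{align*}
I(f(X);Z)&\leq\E_{XZ}\log\bigl(|\mathcal{S}|\,p_f(X,Z)\bigr),\\
\E_f\,p_f(x,z)&\leq P_{X|Z}(x|z)+1/|\mathcal{S}|.
\end{align*}
For $0\leq\rho\leq1$, the convexity of $t\mapsto q^{\rho t}$, followed by the concavity and subadditivity of $t\mapsto t^\rho$, gives
\begin{align*}
\E_f\,q^{\rho I(f(X);Z)}&\leq\E_{XZ}\E_f\bigl(|\mathcal{S}|\,p_f(X,Z)\bigr)^\rho\\
&\leq\E_{XZ}\bigl(1+|\mathcal{S}|\,P_{X|Z}(X|Z)\bigr)^\rho\\
&\leq1+|\mathcal{S}|^\rho\,\E_{XZ}\bigl[P_{X|Z}(X|Z)^\rho\bigr].
\end{align*}
This is the assertion of that theorem, written to the base $q$.

\end{document}
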